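# TAMED: Task Augmentation Multiplies End-task Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary objectives can be generated from an end-task's own training set by transforming the inputs, keeping the labels and attaching a new output head. These objectives contain no new examples, so multitask bounds based on independent samples do not apply. They need not preserve labels, so invariance-based accounts of data augmentation do not apply either.

We prove that they can nevertheless multiply the data. We generate $K$ objectives from $n$ examples by random substitutions of input bits. For smooth networks of any depth, any data distribution and any training algorithm, the input dimension $d$ then enters the generalization error through $d/(nK)$, as it would with $K$ independent datasets. For low-complexity targets, this lowers the label requirement of a fully connected network from order $d$ to order $1+d/K$, up to logarithms. We prove a matching lower bound.

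On a freshly generated objective, the generalization error does not depend on the number of parameters at all. For linear networks and any compact group of orthogonal transformations, we show that weight decay achieves exact recovery with the same trade-off between examples and objectives.

## 1 Introduction

Auxiliary learning supports a data-poor end-task by training a shared model on further objectives. Dery et al. (2023) automate the design of these objectives with AANG, which composes choices of data, input transformation, representation and output. Their main experiments use no external data. They call this setting *task augmentation*, and one of its basic forms predicts the end-task label from a transformed input through a separate head. In their experiments, going from 3 to 24 objectives improves average performance. They attribute this to a larger effective amount of data.

Their theory does not cover this explanation. Its stability argument changes one end-task example while holding the auxiliary data fixed, whereas under task augmentation that example appears in every objective. There is also a basic reason for doubt: $K$ transformed copies of $n$ examples still contain only $n$ labels. We therefore ask:

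> Can $K$ objectives generated from one dataset do the work of $K$ independent datasets?

We show that they can. Each of our objectives flips a fixed random subset of the input bits. Consider a smooth network with an $r\times d$ first layer and upper layers of description length $P$. For bounded norms and bounded input second moment, Theorem 4.1 gives generalization error

$$
\tilde O\left(\sqrt{\frac1n+\frac{rd}{nK}+\frac{r+P}{K}}\right).
$$

The first layer is learned as if from $nK$ examples. The remaining parameters are paid for by objectives, which require no labels. Neither the target nor the input distribution has to be invariant, and we assume no similarity between the auxiliary and end-task gradients. Theorem 4.3 shows that both denominators, $nK$ and $K$, are correct.

Two further results complete the picture. Section 5 removes the size restriction on the network and identifies exactly which hypothesis class the objectives impose. Section 6 gives an efficient version for linear networks and general groups. There, changing only the objectives makes one network perform sparse, Fourier-sparse or low-rank recovery.

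## 2 Related Work

**Multitask theory.** Baxter (2000), Maurer et al. (2016) and Tripuraneni et al. (2020) show that the cost of a shared representation is spread over all tasks' examples. Boursier et al. (2022) study trace-norm regularization with few examples per task. These analyses give each task an independent sample. When the sample is shared, vector contraction (Maurer, 2016) applies, but the resulting bound does not improve with $K$. Milanesio et al. (2026) analyze auxiliary tasks that have their own labels. We know of no earlier bound with the denominator $nK$ for heads that all reuse the same $n$ labels and a non-invariant target.

**Augmentation.** Chen et al. (2020) and Tahmasebi and Jegelka (2023) quantify the gain from invariance. Medina Moreira et al. (2026) study mask resampling in autoencoders. Extra heads on one dataset were explored by Meyerson and Miikkulainen (2018), and transformation-specific outputs by Lee et al. (2020) and Cates and Weinshall (2021). Scrambling transformations like ours appear in practice as substitution ciphers (Kambhatla et al., 2022) and random input projections (Kirsch et al., 2022).

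**Inductive bias.** Rotation-equivariant learners need many examples for simple targets (Ng, 2004; Warmuth and Vishwanathan, 2005; Li et al., 2021). Our first lower bound adapts their symmetry argument. The usual remedy is a different regularizer or architecture. For instance, linear convolutional networks induce a Fourier sparsity penalty (Gunasekar et al., 2018). We obtain such biases from objectives alone.

**Techniques.** Our Fourier step is the calculation behind the expansion of random Cayley graphs (Alon and Roichman, 1994). Sorting coordinates by magnitude and exploiting random signs is inspired by Krahmer and Ward (2011), who treat linear maps. The main new step, Lemma A.2, is a recursion for nonlinear maps. Section 6 uses the golfing scheme of Gross (2011), tracking column norms as in Chen (2015).

## 3 Generating Objectives from Task Data

The sample $(x_i,y_i)_{i\le n}$ is drawn i.i.d. from an arbitrary distribution on $\{\pm1\}^d\times[-1,1]$, with $d\ge2$. Let $\Sigma=\mathbb E[xx^\top]$. Write $\mathcal L(f)=\mathbb E(f(x)-y)^2$, and $\hat{\mathcal L}(f)$ for its sample average. Throughout, $C$ denotes an absolute constant that may change between occurrences.

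**Objectives.** A *key* is a vector $g\in\{\pm1\}^d$, acting on inputs by the coordinatewise product $gx$. If $x$ is a token sequence written in bits, a key is a position-dependent replacement rule. Each key defines one objective in the taxonomy of Dery et al.: task data, a replacement transformation and the end-task output.

We take $g_1=(1,\dots,1)$, which is the end-task itself, and draw $g_2,\dots,g_K$ independently and uniformly.

**Models.** A *body* is a map $h$ from inputs to the unit ball of a Euclidean space. Objective $k$ has a *head* $a_k$ with $\|a_k\|\le B$, where $B\ge1$. Its predictor is

$$f_k(x)=\langle a_k,h(g_kx)\rangle .$$

The generalization gap of a body at key $g$ is

$$
\operatorname{gap}_g(h)=\sup_{\|a\|\le B}\big|(\mathcal L-\hat{\mathcal L})\big(x\mapsto\langle a,h(gx)\rangle\big)\big| .
$$

In Section 4, bodies come from

$$
\mathcal H=\{x\mapsto\psi(Ux):\ U\in\mathbb R^{r\times d},\ \|U\|_F\le R,\ \psi\in\Psi\},\qquad R\ge1 .
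$$

The family $\Psi$ represents all layers above the first. It consists of at most $e^P$ twice continuously differentiable maps satisfying, at every point,

$$
\|\psi\|\le1,\qquad \|D\psi\|_F\le1,\qquad \|D^2\psi[u,u]\|\le\|u\|^2 . \tag{1}
$$

Any bounded network with bounded first and second derivatives satisfies (1) after its scale is moved into $R$ and $B$. Depth and output dimension are unrestricted.

A function $f$ is *representable* if some $h\in\mathcal H$ has, for every key $g$, a head $a$ with $f(x)=\langle a,h(gx)\rangle$ for all $x$.

**Algorithms.** A training algorithm receives the $K$ transformed datasets. It is *rotation-equivariant* if applying an orthogonal matrix $Q$ to all its inputs replaces $U$ by $UQ^\top$ in the law of its output. It is *symmetric* if this holds for diagonal sign matrices $Q$, and permuting the datasets permutes the heads in law. Projected gradient descent on the equally weighted loss, with isotropic first-layer initialization and i.i.d. heads, has both properties.

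## 4 The Impact of Task Augmentation on End-task Generalization

**Theorem 4.1 (Objectives multiply the data).** Let $\Lambda=\log(2ndR)$ and

$$
\mathcal E=C\Lambda^{5/2}\sqrt{\frac{R^2}{n}+\frac{R^2\,rd}{nK}+\frac{rR^2(\|\Sigma\|_{\rm op}+R^2)+P}{K}} . \tag{2}
$$

The following hold, with expectations over the sample and the keys.

(a) For the squared loss,

$$
\mathbb E\sup_{h\in\mathcal H}\Big(\frac1K\sum_{k}\operatorname{gap}_{g_k}(h)^2\Big)^{1/2}\le B^2\mathcal E .
$$

(b) Replace the squared loss by any loss that is convex and 1-Lipschitz in the prediction, such as the logistic loss. Then every training algorithm satisfies

$$
\mathbb E\,\mathcal L\Big(\frac1K\sum_kf_k\Big)\le\mathbb E\,\frac1K\sum_k\hat{\mathcal L}(f_k)+B\mathcal E .
$$

*Proof.* See Appendix A. ∎

The proof combines two effects. First, Parseval's identity shows that a body cannot overfit at a typical key, however it was chosen. Second, the body cannot adapt to the particular $K$ keys used in training. Averaging over the key bits attached to the smaller half of the columns of $U$ turns those columns into a random bias. This halves the number of active coordinates. The fluctuation caused by the averaging shrinks at the rate needed to offset the number of parameters involved, so each halving has the same cost.

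Part (a) lets us discard the auxiliary heads after training.

**Corollary 4.2 (The end-task head).** Every symmetric algorithm satisfies

$$\mathbb E\,\mathcal L(f_1)\le\mathbb E\,\frac1K\sum_k\hat{\mathcal L}(f_k)+B^2\mathcal E .$$

If it minimizes $\sum_k\hat{\mathcal L}(f_k)$, then $\mathbb E\,\mathcal L(f_1)\le\mathcal L(f)+B^2\mathcal E$ for every representable $f$.

*Proof.* Multiplying all keys by a common uniform key leaves the joint law of the sample and the predictors unchanged, and makes the keys i.i.d. Hence $f_1,\dots,f_K$ are exchangeable, and Theorem 4.1(a) gives the first claim. A minimizer has average training loss at most $\hat{\mathcal L}(f)$, whose expectation is $\mathcal L(f)$. ∎

**Theorem 4.3 (Both denominators are necessary).**

(a) Let $x$ be uniform and let $y=x_j$ for a uniformly random coordinate $j$. Suppose a rotation-equivariant algorithm with bodies in $\mathcal H$ trains on $N\ge1$ input vectors in total, generated in any way independent of $j$. Then

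$$\mathbb E\,\mathcal L(f_1)\ge1-6BR\sqrt{N/d}.$$

(b) Theorem 4.1(a) becomes false if $P/K$ is replaced by $P/(Kn^c)$, for any $c>0$.

*Proof.* See Appendix B. ∎

**Example.** Fix $r$ and set $R=\sqrt r$. Fix a family $\Psi$ containing a map whose values on $\{\pm1\}^r$ are linearly independent. Every $[-1,1]$-valued function of $r$ coordinates is then representable, with $B$ independent of $d$: let $U$ select the coordinates and solve for each head.

Suppose $\|\Sigma\|_{\rm op}=O(1)$ and $K\ge\operatorname{polylog}d$. By Corollary 4.2, the training loss minimizer comes within any fixed excess risk of the best such function using

$$n=(1+d/K)\operatorname{polylog}d$$

labels. The minimizer can be made symmetric and rotation-equivariant by randomly rotating the inputs and permuting the objectives before training, then undoing both. By Theorem 4.3(a), the same learner needs $\Omega(d)$ labels without auxiliary objectives. It needs $\Omega(d/K)$ labels under any label-independent choice of $K$ transformations, and $\Omega(d/K)$ per task even with $K$ independent datasets.

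These results suggest two design rules.

- **(Q1)** An auxiliary transformation need not preserve the label or keep gradients similar. Uniform scrambling is near-optimal in the example, provided that each objective has its own head.
- **(Q2)** Objectives substitute for labels through the product $nK$, until $K$ is comparable to the number of first-layer weights.

## 5 End-task Aware Search with an Unrestricted Body

AANG learns the weights of its objectives from end-task data. Theorem 4.1(a) is uniform over bodies, so it covers such searches. If the learned probability vector $\pi$ satisfies $K\sum_k\pi_k^2\le\kappa$, then Cauchy–Schwarz gives

$$\mathbb E\sum_k\pi_k\operatorname{gap}_{g_k}(h)\le\sqrt\kappa\,B^2\mathcal E .$$

If the final head is fitted on a fresh key, we can drop the class $\mathcal H$ altogether. Let $z^j$ denote $z$ with bit $j$ flipped. The *total influence* of a body is

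$$
\operatorname{Inf}(h)=\tfrac14\sum_j\mathbb E_z\|h(z)-h(z^j)\|^2\le d,\qquad z\text{ uniform}.
$$

For $h\in\mathcal H$ it is at most $R^2$.

**Theorem 5.1 (No dependence on model size).** With probability at least $1-\delta$ over the sample, every body $h$ satisfies

$$
\mathbb E_g\operatorname{gap}_g(h)\le7B^2\sqrt{\frac{\operatorname{Inf}(h)\log d+\log(17/\delta)}{n}} .
$$

*Proof.* See Appendix A.3. ∎

One may therefore search over weights, architectures and optimizers using the training labels without restriction. Afterwards, draw a fresh key, absorb it into the first layer, and fit a head on the same labels. On average over that key, training loss certifies test loss.

The next result identifies what such a search can fit. Write $\chi_S(x)=\prod_{j\in S}x_j$, $\hat f(S)=\mathbb E_z[f(z)\chi_S(z)]$ and $\|\hat f\|_1=\sum_S|\hat f(S)|$.

**Proposition 5.2 (The induced hypothesis class).** For every sample,

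$$
\min_h\ \mathbb E_g\min_{\|a\|\le B}\hat{\mathcal L}\big(\langle a,h(g\,\cdot)\rangle\big)=\min_{\|\hat f\|_1\le B}\hat{\mathcal L}(f),
$$

where $h$ ranges over all bodies. Each $f$ on the right is computed at every key by a body with $\operatorname{Inf}(h)\le\deg f$.

*Proof.* Given $h$ and heads $(a_g)$, let $f(x)=\mathbb E_g\langle a_g,h(gx)\rangle$. Then $\hat f(S)=\langle\hat a(S),\hat h(S)\rangle$, so Cauchy–Schwarz and Parseval give $\|\hat f\|_1\le B$. Jensen's inequality shows that the left side is at least the right side.

Conversely, given $f\ne0$, take

$$
h(z)=\Big(\sqrt{|\hat f(S)|/\|\hat f\|_1}\;\chi_S(z)\Big)_S,\qquad
a_g=\Big(\operatorname{sign}\hat f(S)\sqrt{|\hat f(S)|\,\|\hat f\|_1}\;\chi_S(g)\Big)_S .
$$

Then $\|h\|=1$, $\|a_g\|=\|\hat f\|_1$, $\operatorname{Inf}(h)\le\deg f$ and $\langle a_g,h(gx)\rangle=f(x)$. ∎

A decision tree with $s$ leaves and depth $k$ has $\|\hat f\|_1\le s$ and degree at most $k$. Minimizing over bodies of influence at most $k$ thus learns these trees to excess risk $\varepsilon$ from $O(s^4k\log d/\varepsilon^2)$ labels, under any distribution. The body may be a lookup table with $2^d$ entries.

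## 6 Exact Recovery by Weight Decay

For linear networks, training is a convex problem and we can allow general transformations. In this section $x\sim N(0,I_d)$ and $y=\langle w,x\rangle$, with $\|w\|=1$. Let $G$ be a compact group of orthogonal matrices. Take $g_1=I$ and draw the other keys from Haar measure. Define

$$
q=\dim\operatorname{span}\{gw:g\in G\},\qquad \rho=\sup_{\|A\|_F=1}\mathbb E_g\big[\operatorname{tr}(A^\top g)^2\big].
$$

| Transformations | $\rho$ | $q$ |
|---|---|---|
| Sign flips | 1 | number of nonzero entries of $w$ |
| Cyclic shifts | 1 | number of nonzero Fourier coefficients of $w$ |
| Right multiplication of $p\times p$ inputs by $O(p)$ | 1 | $p\cdot\operatorname{rank}(w)$ |

Objective $k$ predicts $\langle a_k,Ug_kx\rangle$, with $U\in\mathbb R^{d\times d}$. We minimize the weight decay penalty $\|U\|_F^2+\sum_k\|a_k\|^2$ subject to fitting all labels. Let $W$ have columns $W_k=U^\top a_k$. By the factorization formula for the nuclear norm, this is the convex program

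$$
\min\|W\|_*\quad\text{subject to}\quad\langle W_k,g_kx_i\rangle=y_i\ \text{ for all }i,k. \tag{3}
$$

Write $W^\star=[g_1w,\dots,g_Kw]$.

**Theorem 6.1 (Exact recovery).** Let $\Lambda=\log(2dK)$.

(a) If

$$n\ge C\,q\,(1+\rho+d/K)\,\Lambda^5,$$

then with probability at least $1-1/d$, the matrix $W^\star$ is the unique solution of (3). In particular, the end-task predictor is exactly $w$.

(b) Suppose $\mathbb E_g[gww^\top g^\top]$ is a multiple of a projection, as for sign flips when the nonzero entries of $w$ have equal magnitude. If $K\ge Cq\Lambda$ and $nK\le qd/40$, then with probability at least $0.8$, $W^\star$ does not solve (3).

*Proof.* See Appendix C. ∎

A $d\times K$ matrix of rank $q$ has $q(d+K-q)$ degrees of freedom. For bounded $\rho$, part (a) therefore matches, up to logarithms, the number of examples per task needed to determine $K$ tasks in an unknown $q$-dimensional subspace from independent datasets. No condition number appears.

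## 7 Limitations and Conclusion

Our keys are uniform and fixed within each objective. AANG uses mild corruptions that are resampled during training, so our theorems establish its proposed mechanism for a different family of objectives and do not explain its benchmark numbers.

The nonlinear results assume binary inputs, and their guarantees for individual heads use the squared loss. They do not show that gradient descent reaches a small training loss. We have not optimized logarithmic factors or the dependence on $B$ and $R$. Finally, the objectives supply inductive bias and no new information, so they help only when the target is close to the class they induce.

Within these limits, generated objectives do increase the effective amount of data. They multiply the sample size available to the input layer, and enough of them remove the dependence on model size.

## Appendix A. Generalization Bounds for Task Augmentation

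### A.1 Definitions

For a map $F$ from the cube to a Euclidean space, write

$$\|F\|_K^2=\frac1K\sum_k\|F(g_k)\|^2 .$$

Matrix-valued maps carry the Frobenius norm. Parseval's identity gives $\operatorname{Inf}(F)=\sum_S|S|\,\|\hat F(S)\|^2$. Since $\chi_S(gx)=\chi_S(g)\chi_S(x)$, it also gives, for every signed measure $\nu$ on the cube,

$$
\mathbb E_g\Big\|\int F(gx)\,d\nu(x)\Big\|^2=\sum_S\|\hat F(S)\|^2\Big(\int\chi_S\,d\nu\Big)^2 . \tag{4}
$$

Let $\mathsf D[\cdot]$ denote a sample average minus its expectation. The squared loss is the inner product of $(a,-1)(a,-1)^\top$ with $(h,y)(h,y)^\top$. The first matrix has norm at most $2B^2$. Hence, with $h$ evaluated at $gx$,

$$
\operatorname{gap}_g(h)\le2B^2\Big(\|\mathsf D[hh^\top]\|^2+2\|\mathsf D[yh]\|^2+\mathsf D[y^2]^2\Big)^{1/2}. \tag{5}
$$

### A.2 Relevant Theorems

We use Hoeffding's inequality, symmetrization, scalar Rademacher contraction and the following three results.

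**(T1)** (Boucheron et al., 2013, Theorem 6.7.) If a real function $F$ on a cube satisfies $\sum_j(F(g)-F(g^j))^2\le v$ everywhere, then $\Pr(F>\mathbb EF+t)\le e^{-t^2/(2v)}$ under the uniform measure.

**(T2)** (Tropp, 2015, Theorem 5.1.1.) Let $S$ be a sum of independent positive semidefinite $m\times m$ matrices of operator norm at most $M$, and let $\lambda=\lambda_{\min}(\mathbb ES)$. Then

- $\mathbb E\|S\|_{\rm op}\le2\|\mathbb ES\|_{\rm op}+M\log m$;
- $\|S\|_{\rm op}\le2\|\mathbb ES\|_{\rm op}+M(\log m+t)$ with probability at least $1-e^{-t}$;
- $\Pr(\lambda_{\min}(S)\le\lambda/2)\le me^{-\lambda/(8M)}$.

**(T3)** (Tropp, 2015, Theorem 4.1.1.) Let $Z=\sum_j\gamma_jA_j$, with fixed $m_1\times m_2$ matrices $A_j$ and independent standard Gaussian or Rademacher $\gamma_j$. Let $v$ be the larger of $\|\sum_jA_jA_j^\top\|_{\rm op}$ and $\|\sum_jA_j^\top A_j\|_{\rm op}$. Then $\Pr(\|Z\|_{\rm op}\ge t)\le(m_1+m_2)e^{-t^2/(2v)}$. Consequently $(\mathbb E\|Z\|_{\rm op}^4)^{1/2}\le Cv\log(m_1+m_2)$.

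### A.3 Generalization at a Fresh Key

*Proof of Theorem 5.1.* Let $t_0=\log(6e/\delta)$. Since $\sum_Sd^{-|S|}\le e$, Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$,

$$
\mathsf D[y^p\chi_S(x)]^2\le\frac2n\big(|S|\log d+t_0\big)\qquad\text{for all }S\text{ and }p\in\{0,1,2\}.
$$

On this event, (4) gives, for every $F$ with values in a unit ball,

$$\mathbb E_g\|\mathsf D[y^pF(gx)]\|^2\le\frac2n\big(\operatorname{Inf}(F)\log d+t_0\big).$$

Apply this to the three terms of (5), using $\operatorname{Inf}(hh^\top)\le4\operatorname{Inf}(h)$. We obtain

$$\mathbb E_g\operatorname{gap}_g(h)^2\le\frac{48B^4}{n}\big(\operatorname{Inf}(h)\log d+t_0\big),$$

and Jensen's inequality finishes the proof. ∎

### A.4 Generalization at the Training Keys

**Lemma A.1.** Let $Y_1,\dots,Y_N$ be nonnegative functions of a uniform key with $\mathbb EY_a\le m$ and $\mathbb Ee^{Y_a/\sigma^2}\le2$. Put $\ell=\log(e+\sigma^2/m)$. For i.i.d. uniform keys,

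$$
\mathbb E\max_a\frac1K\sum_kY_a(g_k)\le11m+\frac{4\sigma^2\ell\log N}{K}.
$$

*Proof.* Let $\theta=1/(4\sigma^2\ell)$ and $Y=Y_a$. If $Y\le1/\theta$, then $Ye^{\theta Y}\le eY$. Otherwise,

$$Ye^{\theta Y}\le4\sigma^2e^{Y/(2\sigma^2)}\le4\sigma^2e^{-2\ell}e^{Y/\sigma^2}\le4m\,e^{Y/\sigma^2}.$$

Thus $\mathbb Ee^{\theta Y}\le1+\theta\,\mathbb E[Ye^{\theta Y}]\le e^{11\theta m}$. By Jensen's inequality and independence, the expected maximum is at most $(\theta K)^{-1}\log(Ne^{11\theta mK})$. ∎

**Lemma A.2 (Halving).** Fix inputs $x_1,\dots,x_n$ and numbers $\xi_i\in[-1,1]$. Let $\hat\lambda=\|\frac1n\sum_ix_ix_i^\top\|_{\rm op}$, and let $\tau\ge1/n$ satisfy

$$\Big(\frac1n\sum_i\xi_i\chi_S(x_i)\Big)^2\le\tau(1+|S|)\quad\text{for all }S.$$

Let $\Phi$ be a family of at most $e^P$ maps satisfying (1), and define

$$Z_{\phi,U,b}(g)=\frac1n\sum_i\xi_i\,\phi\big(U(gx_i)+b\big).$$

Then, for i.i.d. uniform keys and $\Lambda=\log(2ndR)$,

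$$
\mathbb E\sup_{\phi\in\Phi,\ \|U\|_F\le R}\|Z_{\phi,U,0}\|_K\le C\Lambda\eta,\qquad
\eta^2=\tau R^2+\Lambda^2\,\frac{rR^2(\hat\lambda+R^2)+P}{K}.
$$

*Proof.* Write $U_j$ for the columns of $U$. Let $\mathcal U_s$ be the set of pairs $(U,b)$ such that $U$ has at most $s$ nonzero columns,

$$\|U\|_F\le R,\qquad\text{and}\qquad\|b\|+\sum_j\|U_j\|\le R\sqrt d .$$

Let $A_s$ be the supremum of $\|Z_{\phi,U,b}\|_K$ over $\Phi\times\mathcal U_s$. The supremum in the lemma is at most $A_d$, and $A_0\le\sqrt\tau$. It therefore suffices to prove

$$
\mathbb EA_s\le\mathbb EA_{\lfloor s/2\rfloor}+C\eta\qquad(1\le s\le d). \tag{6}
$$

*Step 1: discretization.* A volume bound on each of the at most $d^s$ supports gives a $(nd)^{-1/2}$-net $\mathcal N_s\subset\mathcal U_s$ in the norm $\|U\|_F+\|b\|$, with

$$\log|\mathcal N_s|\le Crs\Lambda .$$

Moving to the nearest net point changes $Z$ by at most $n^{-1/2}\le\sqrt\tau$ at every key. Fix $\phi\in\Phi$ and $(U,b)\in\mathcal N_s$, and write $Z=Z_{\phi,U,b}$.

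*Step 2: small columns average to a bias.* Let $U'$ keep the $\lfloor s/2\rfloor$ largest columns of $U$ and set the others to zero. Let $J$ index the remaining nonzero columns of $U$. Then

$$\max_{j\in J}\|U_j\|^2\le2R^2/s. \tag{7}$$

Let $\mathbb E_J$ average over the key bits in $J$. For each $i$, the vector $(g_jx_{ij})_{j\in J}$ is uniform. By linearity of expectation,

$$
\mathbb E_JZ=\mathbb E_\zeta\,Z_{\phi,\;U',\;b+\sum_{j\in J}\zeta_jU_j},
$$

where the $\zeta_j$ are uniform signs. Every parameter pair on the right lies in $\mathcal U_{\lfloor s/2\rfloor}$. Hence $\|\mathbb E_JZ\|_K\le A_{\lfloor s/2\rfloor}$. Writing $V=Z-\mathbb E_JZ$, we get

$$
A_s\le\sqrt\tau+A_{\lfloor s/2\rfloor}+\max_{\Phi\times\mathcal N_s}\|V\|_K . \tag{8}
$$

*Step 3: the remainder has a small second moment.* The map $z\mapsto\phi(Uz+b)$ has norm at most 1 and total influence at most $R^2$. Since $V$ is an orthogonal projection of $Z$ in $L^2$, identity (4) gives

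$$\mathbb E_g\|V\|^2\le\mathbb E_g\|Z\|^2\le2\tau R^2 .$$

*Step 4: the remainder has light tails.* Fix $g$. Let $D_i$ be the Jacobian of $\phi$ at $U(gx_i)+b$, and put $M_j=\frac1n\sum_i\xi_ix_{ij}D_i$. Taylor's theorem and (1) give

$$\|Z(g^j)-Z(g)\|\le2\|M_j\|_F\|U_j\|+2\|U_j\|^2 .$$

The data matrix $(x_{ij})$ has squared operator norm $n\hat\lambda$. Applying this to each entry of the Jacobians gives

$$\sum_j\|M_j\|_F^2\le\frac{\hat\lambda}{n}\sum_i\|D_i\|_F^2\le\hat\lambda .$$

Together with (7), this yields

$$
\sum_{j\in J}\|Z(g^j)-Z(g)\|^2\le v_s:=\frac{16R^2(\hat\lambda+R^2)}{s}.
$$

Condition on the key bits outside $J$. Parseval's identity bounds variance by total influence, so $\mathbb E_J\|V\|^2\le v_s/4$. Applying (T1) to $\|V\|$ gives

$$\Pr\big(\|V\|>\sqrt{v_s}/2+t\big)\le e^{-t^2/(2v_s)}.$$

Also $\|V\|\le2$. Therefore $\mathbb E\exp(\|V\|^2/\sigma_s^2)\le2$ with $\sigma_s^2=C\min\{1,v_s\}$.

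*Step 5: maximizing over the net.* Apply Lemma A.1 to the functions $\|V\|^2$, with $m=2\tau R^2\ge1/n$. Here $\ell\le C\Lambda$, so

$$
\mathbb E\max\|V\|_K^2\le C\tau R^2+\frac{C\Lambda\min\{1,v_s\}\,(rs\Lambda+P)}{K}\le C\eta^2 .
$$

The last inequality holds because $sv_s$ does not depend on $s$. Substituting into (8) proves (6). ∎

*Proof of Theorem 4.1.* The class $\mathcal H$ is closed under $h\mapsto h(g\,\cdot)$. Multiplying all keys by a common uniform key therefore leaves the suprema below unchanged, and we may assume that the keys are i.i.d.

(a) Use (5) and the triangle inequality. Condition on the keys and symmetrize over the $n$ examples, with independent signs $\epsilon_i$. This bounds the left side by $CB^2$ times a sum of three expected suprema of the form in Lemma A.2, with

$$
(\xi_i,\phi)=\big(\epsilon_i,\ \tfrac14\psi\psi^\top\big),\qquad(\epsilon_iy_i,\ \psi),\qquad(\epsilon_iy_i^2,\ 1).
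$$

The product rule shows that $\frac14\psi\psi^\top$ satisfies (1).

Now condition on the sample and the signs, and apply Lemma A.2 with the smallest admissible $\tau$. The union bound used in Appendix A.3, applied to the signs, gives $\mathbb E\tau\le C\log(2d)/n$. By (T2),

$$\mathbb E\hat\lambda\le2\|\Sigma\|_{\rm op}+\frac{d\log d}{n}.$$

Jensen's inequality now gives (2).

(b) Let $\bar f=\frac1K\sum_kf_k$. Convexity gives $\hat{\mathcal L}(\bar f)\le\frac1K\sum_k\hat{\mathcal L}(f_k)$. Symmetrization and contraction give

$$
\mathbb E\sup_{\bar f}(\mathcal L-\hat{\mathcal L})(\bar f)\le2\,\mathbb E\sup_{\bar f}\frac1n\sum_i\epsilon_i\bar f(x_i)\le2B\,\mathbb E\sup_{\psi,U}\|Z_{\psi,U,0}\|_K,
$$

with $\xi_i=\epsilon_i$. Bound the right side as in part (a). ∎

## Appendix B. Lower Bounds

*Proof of Theorem 4.3(a).* The claim is trivial if $N>d/2$, so assume $N\le d/2$. Flipping bit $j$ changes $f_1$ by at most $2B\|Ue_j\|$. Hence

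$$\mathcal L(f_1)\ge1-2\,\mathbb E_x[f_1(x)x_j]\ge1-2B\|Ue_j\|.$$

Let $\Pi$ project onto the span of the training inputs. It is independent of $j$, so $\mathbb E\|\Pi e_j\|^2\le N/d$.

Condition on $j$ and the training data. An orthogonal map that fixes the span pointwise leaves the data unchanged, so it preserves the law of $U$. Averaging over these maps gives

$$\mathbb E\|U(I-\Pi)e_j\|^2\le\frac{R^2}{d-N}\le\frac{2R^2}{d}.$$

Thus $\mathbb E\|Ue_j\|\le R\sqrt{N/d}+R\sqrt{2/d}\le3R\sqrt{N/d}$. ∎

*Proof of Theorem 4.3(b).* Take $K=n$ and $d=r=\lceil4\log_2n\rceil+1$. Let $x$ be uniform and let $y$ be an independent uniform sign. Any two of the $n^2$ points $g_kx_i$ coincide with probability $2^{-d}$. So all are distinct with probability at least $3/4$.

Let $\beta(z)=(1-\|z\|^2/36)_+^3$, which satisfies (1). For every list of inputs, labels and keys giving distinct points, include in $\Psi$ the map

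$$\psi(z)=\sum_{i,k}y_i\,\beta(z-6g_kx_i).$$

The summands have supports with disjoint interiors, so $\psi$ satisfies (1). Counting the lists gives $P=O(n\log n)$.

Take $U=6I$, $R=6\sqrt d$, $B=1$ and all heads equal to 1. With probability at least $3/4$, some body has zero training loss on every objective, while every population loss is at least 1. The left side of Theorem 4.1(a) is therefore at least $3/4$. With $P/(Kn^c)$ in place of $P/K$, the right side would tend to zero. ∎

## Appendix C. Exact Recovery

*Proof of Theorem 6.1(a).* The nuclear norm is orthogonally invariant, so we may again take all keys i.i.d. If $n\ge d$, the constraints determine $W$ almost surely. Assume $n<d$, which forces $K\ge Cq\Lambda$. Constants are chosen so that each of the five high-probability events below fails with probability at most $1/(5d)$.

*Step 1: the keys.* Let $E=\operatorname{span}\{gw:g\in G\}$, with orthogonal projection $P_E$. The matrix $C_0=\mathbb E[gww^\top g^\top]$ has range $E$ and commutes with $G$. Inverting it on $E$, put $z_k=C_0^{-1/2}g_kw$. These vectors have second moment $P_E$ and constant norm, so $\|z_k\|^2=q$. By (T2), with high probability,

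$$\sum_kz_kz_k^\top\succeq\frac K2P_E . \tag{9}$$

Thus $W^\star$ has column space $E$. It has the same row space as $[z_1,\dots,z_K]$, so the projection $\Pi$ onto its row space satisfies

$$\|\Pi e_k\|\le\mu:=\sqrt{2q/K}\quad\text{for all }k.$$

Next apply (T2) to the matrices $\operatorname{vec}(g_k)\operatorname{vec}(g_k)^\top$. With high probability, the Gram matrix $\Gamma=(\operatorname{tr}g_k^\top g_l)_{k,l}$ satisfies $\|\Gamma\|_{\rm op}\le C(K\rho+d\Lambda)$. Fix keys with both properties.

Let $M(x)=[g_1x,\dots,g_Kx]$. This is a Gaussian matrix series with variance matrices $KI$ and $\Gamma$. Put $\omega(x)=\|P_Ex\|+\mu\|M(x)\|_{\rm op}$. By (T3),

$$
(\mathbb E\omega^4)^{1/2}\le\nu:=Cq(1+\rho+d/K)\Lambda^2 . \tag{10}
$$

Define the operator $\mathcal S_x$ on $d\times K$ matrices by

$$(\mathcal S_xH)_k=g_kx\,\langle g_kx,H_k\rangle .$$

It is positive semidefinite and its mean is the identity. Let $\mathcal S$ be its average over the sample. The feasible points of (3) are the matrices $W^\star+H$ with $H\in\ker\mathcal S$. Let $T$ be the range of the orthogonal projection

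$$P_TH=P_EH+(I-P_E)H\Pi .$$

*Step 2: injectivity on $T$.* For $H\in T$, put $H'=(I-P_E)H$, so that $H'=H'\Pi$. Since $E$ is invariant under $G$,

$$
\sum_k\langle g_kx,P_EH_k\rangle^2\le\|P_Ex\|^2\|H\|_F^2,\qquad
\sum_k\langle g_kx,H'\Pi e_k\rangle^2\le\mu^2\|H'^\top M(x)\|_F^2 .
$$

Hence $\langle H,\mathcal S_xH\rangle\le\omega(x)^2\|H\|_F^2$ on $T$.

The event $\omega^2>12\nu$ has probability at most $1/12$. By Cauchy–Schwarz and the Gaussian fourth moment, it contributes at most $\frac12\|H\|_F^2$ to $\mathbb E\langle H,\mathcal S_xH\rangle$. Set the summands to zero on this event and apply (T2) on $T$. With high probability,

$$\langle H,\mathcal SH\rangle\ge\tfrac14\|H\|_F^2\quad\text{for all }H\in T.$$

Also $\|\mathcal S\|_{\rm op}\le\max_i\|x_i\|^2\le Cd\Lambda$ with high probability. For $H\in\ker\mathcal S$ we have $\mathcal S^{1/2}P_TH=-\mathcal S^{1/2}P_{T^\perp}H$, and therefore

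$$
\|P_TH\|_F\le C\sqrt{d\Lambda}\,\|P_{T^\perp}H\|_F . \tag{11}
$$

*Step 3: a dual certificate.* Let $|Z|$ be the largest column norm of $Z$, and define

$$N(H)=|P_EH|+\mu\|H\|_{\rm op}.$$

Then $|P_TH|\le N(H)$. For fixed $Z$, we have $N(\mathcal S_xZ)\le\omega(x)\max_k|\langle g_kx,Z_k\rangle|$. So (10) and Cauchy–Schwarz give

$$\mathbb E\,N(\mathcal S_xZ)^2\le C\nu\Lambda|Z|^2 .$$

Both terms of $N$ are operator norms of matrices that depend linearly on $H$ and have dimensions at most $dK$. For the first term, the matrix is block diagonal. Let $\mathcal S'$ average $\mathcal S_x$ over a batch of $m$ examples. Symmetrization and (T3) give

$$\mathbb E\,N(\mathcal S'Z-Z)\le C\Lambda\sqrt{\nu/m}\;|Z| .$$

For $m=\lceil C\nu\Lambda^2\rceil$, the batch therefore satisfies $N(\mathcal S'Z-Z)\le|Z|/4$ with probability at least $1/2$. Call such a batch successful.

Start with $Y=0$ and $Z=Z^0$, where $Z^0\in T$ is the polar factor of $W^\star$. Note that $|Z^0|\le\mu$. Process disjoint batches in turn, skipping failures. After a success, update

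$$Y\leftarrow Y+\mathcal S'Z,\qquad Z\leftarrow Z-P_T\mathcal S'Z .$$

Write $Z^t$ for the value of $Z$ after $t$ successes. At that point $Y\perp\ker\mathcal S$, and

$$
P_TY=Z^0-Z^t,\qquad|Z^t|\le4^{-t}\mu,\qquad\|P_{T^\perp}Y\|_{\rm op}\le\sum_{u\ge0}4^{-u-1}=\tfrac13 .
$$

The assumption on $n$ provides $C\Lambda$ batches. By Azuma's inequality, with high probability enough of them succeed that $\|Z^t\|_F\le4^{-t}\sqrt{2q}$, multiplied by the factor $C\sqrt{d\Lambda}$ in (11), is at most $1/3$.

*Step 4: uniqueness.* Let $0\ne H\in\ker\mathcal S$. By (11), $P_{T^\perp}H\ne0$. The subgradient inequality for the nuclear norm and $\langle Y,H\rangle=0$ give

$$
\begin{aligned}
\|W^\star+H\|_*-\|W^\star\|_*
&\ge\langle Z^0,H\rangle+\|P_{T^\perp}H\|_*\\
&=\langle Z^t,P_TH\rangle-\langle P_{T^\perp}Y,P_{T^\perp}H\rangle+\|P_{T^\perp}H\|_*\\
&\ge\tfrac13\|P_{T^\perp}H\|_*>0 .
\end{aligned}
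$$

So $W^\star$ is the unique solution. ∎

*Proof of Theorem 6.1(b).* Here $C_0=P_E/q$. With probability at least $0.9$, inequality (9) holds and gives $\|W^\star\|_*\ge\sqrt{qK/2}$.

Let $v$ be the projection of $w$ onto the span of the inputs. Then $\mathbb E\|v\|^2\le n/d$, so $\|v\|^2\le10n/d$ with probability at least $0.9$. The matrix $[g_1v,\dots,g_Kv]$ is feasible for (3). On both events, its nuclear norm is at most

$$K\|v\|\le\sqrt{10nK^2/d}\le\sqrt{qK/4}<\|W^\star\|_* .$$

So $W^\star$ is not a solution. ∎
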